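# Efficient Identifiability in Causal Bayesian Networks: A Min-Cut Algorithm and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An identifiable causal effect may be costly to estimate when the observed variables have many states. We study this cost for every causal graph, with arbitrary hidden nodes. We assume that the model is *regular*: parents change the conditional probabilities of an observed variable by a bounded factor, treatments and outcomes have boundedly many states, and treatment probabilities are bounded below. All constants depend on these bounds and on the number of observed variables.

To each query we attach a *cut number* $K$. It is computed in polynomial time by running the Identify algorithm with minimum cuts in place of c-components. We give an estimator that reaches error $\varepsilon$ with $O(K/\varepsilon^2)$ records and operations. For a small constant error and large $K$ we prove two lower bounds. Statistical query estimators at sample size $n$ need exponentially many queries in a power of $K/n$. Under a sparse learning-parity-with-noise hypothesis, no polynomial-time estimator succeeds with $K^{1/2-\delta}$ records, for any $\delta>0$. Under that hypothesis, $K$ therefore determines the optimal running time up to a square. The obstacle can be purely computational: for every $d$ there is a back-door problem with $k$-state covariates and $K=2k^d$ in which $O(k)$ records suffice, given unlimited time.

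## Introduction

This paper concerns the cost of estimating a causal effect from nonexperimental data and a causal graph with hidden nodes. Identifiability tells us whether the observational distribution determines the effect. An analyst, however, has finitely many records and limited time, and variables such as diagnosis codes have many states. Two further questions follow: "Which identifiable effects can be estimated quickly? When an effect cannot be, what in the graph prevents it?"

The identifiability question of Pearl (1995) is settled. Tian and Pearl (2002) gave an algorithm based on c-components. Shpitser and Pearl (2006) and Huang and Valtorta (2006) proved it complete, the latter also for graphs whose hidden nodes have parents and many children.

Much work has since turned that algorithm into estimators, by reweighting (Jung, Tian & Bareinboim 2020; Bhattacharya, Nabi & Shpitser 2022), by sampling (Rahman, Jordan & Kocaoglu 2024), or by evaluating its formula on empirical tables (Dechter et al. 2024). Bhattacharyya et al. (2022) learn the joint interventional distribution at a cost exponential in the in-degree and the c-component size, and ask for a better dependence on the alphabet. They also prove a hardness result for evaluating marginals in growing graphs. For covariate adjustment, Zeng et al. (2024) show that the necessary sample size is linear in the number of strata, up to a logarithm, and Choo et al. (2024) search for smaller adjustment sets.

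Two problems remain. First, these upper bounds describe particular methods, and do not say what the best method costs on a given graph. Second, to our knowledge, there has been no lower bound on running time that applies to every graph and query.

We address both with one parameter. The Identify algorithm separates two groups of variables whenever no hidden cause links them. We charge for each separation the number of joint states of the observed variables that occur in the mechanisms of both groups. The cut number $K$ is the smallest budget per separation with which the algorithm succeeds. For a fixed graph and regular models (Definition 1) we prove:

- Error $\varepsilon$ is achieved with $O(K/\varepsilon^2)$ records and operations (Theorem 1). This can be far below the number of strata of every adjustment set.
- For a small constant error, statistical query estimators that make polynomially many queries need sample size $K/\mathrm{polylog}\,K$ (Theorem 2). This is unconditional.
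- Under a sparse learning-parity-with-noise (LPN) hypothesis, every polynomial-time estimator needs $K^{1/2-o(1)}$ records for that error (Theorem 3).

The lower bounds hold because a secret parity of shared observed variables can imitate a hidden cause. Robins and Ritov (1997) used a random function of a covariate in this way. Our secret is assembled from small pieces held by different nodes. It may then be learnable in principle but not efficiently, and its strength is measured by a minimum cut.

The next two sections give definitions and lemmas. Section four computes $K$, section five gives the estimator, and section six proves the lower bounds. Examples and conclusions follow.

## Definitions and Notations

A *Markovian model* consists of a DAG $G$ on observed nodes $N$ and hidden nodes $U$, with finite state spaces and a table $P(v\mid pa)$ for each node. Hidden nodes may have parents, and any number of children and states. An observed node $V$ has $k_V\ge2$ states, and $k(A)=\prod_{V\in A}k_V$. A *record* $x$ is a joint state of $N$.

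Fix disjoint nonempty sets $T,S\subseteq N$ and states $t,s$. An estimator knows $G$, the numbers $k_V$ and the constant $\Lambda$ below. From independent records it must estimate $P_t(s)=P(S=s\mid do(T=t))$.

**Definition 1** Fix $\Lambda$ with $\Lambda\ge 8k_V$ for all $V\in S\cup T$. A model is *regular* if:

(i) $P(v\mid pa)\le\Lambda P(v\mid pa')$ for each observed $V$, each state $v$, and any two states $pa,pa'$ of its parents, hidden parents included;

(ii) $P(v\mid pa)\ge1/\Lambda$ for each $V\in T$.

Put $L=\Lambda^{|N|}$. Unless we say otherwise, $O(\cdot)$ and constants $c>0$ depend only on $|N|$ and $\Lambda$, and never on the state spaces.

Graphical terms refer to the *projection* of $G$ on $N$. It has $W\to V$ if some directed path from $W$ to $V$ has only hidden internal nodes. It has $V\leftrightarrow W$ if some hidden node has such paths to both. The *family* $F(V)$ consists of $V$ and its parents, and $F(H)=\bigcup_{V\in H}F(V)$. A set $A\subseteq H$ is *ancestral in $H$* if it contains every parent in $H$ of each of its members. A *sink* of $H$ is a member with no child in $H$. Let $D$ be the set of ancestors of $S$, including $S$, after $T$ is deleted.

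A *split* of $H$ is a partition into two nonempty sets $H_1,H_2$ with no bidirected edge between them. Its *interface* is $B=F(H_1)\cap F(H_2)$, and its *cost* is $k(B)$. Let $\mathrm{cut}(H)$ be the least cost of a split of $H$, or $\infty$ if there is none. Restricting a split to a subset that meets both sides gives a split of no greater cost.

**Definition 2** An *obstruction* is a pair $(C,H)$ such that $\emptyset\ne C\subseteq D\cap H$, the set $H\subseteq N$ meets $T$, and every node of $H$ is an ancestor of $C$ within $H$. The *cut number* is

$$K=\max_{(C,H)}\ \min\{\mathrm{cut}(C),\mathrm{cut}(H)\},$$

with $K=1$ if there is no obstruction.

As usual, $Q[H]$ is the effect on $H$ of intervening on $N\setminus H$:

$$Q[H](x)=\sum_u\prod_{V\in H}P(v\mid pa)\prod_{U_j\in U}P(u_j\mid pa).$$

Let $\mu_V$ be the marginal law of $V$ and $\mu=\prod_V\mu_V$. We discard states of probability zero. Define

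$$\pi_H=Q[H]\prod_{V\notin H}\mu_V .$$

This is the law of a record when the variables outside $H$ are set independently from their marginals. Thus $\pi_N=P$ and $\pi_\emptyset=\mu$. In a regular model $P(v\mid pa)/\mu_V(v)\in[1/\Lambda,\Lambda]$, so

$$1/L\le\pi_H/\mu\le L. \tag{1}$$

All parents of $D$ lie in $D\cup T$, so

$$P_t(s)=\pi_D(x_S=s\mid x_T=t),\qquad \pi_D(x_T=t)\ge1/L. \tag{2}$$

## Lemmas

The first lemma is due to Tian and Pearl (2002); see Lemmas 1 and 2 of Huang and Valtorta (2006).

**Lemma 1** $Q[H]$ depends only on $x_{F(H)}$. If $A$ is ancestral in $H$, then $\sum_{H\setminus A}Q[H]=Q[A]$. If $(H_1,H_2)$ is a split of $H$, then $Q[H]=Q[H_1]Q[H_2]$.

The second is the construction in Lemma 7 of Huang and Valtorta (2006).

**Lemma 2** Consider a regular model on the projection, with an independent hidden root for each bidirected edge. Some regular model on $G$ has the same observational and interventional distributions.

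*Proof:* Generate each root at a hidden node of $G$ that witnesses its edge. Let the state of a hidden node list the states of its parents and the roots generated there. Each observed node can then read the values it needs and apply its original table. □

Our estimator handles lists of records. Their empirical laws are far from their targets in total variation, so we measure error more weakly, in the manner of particle filter analysis (Crisan & Doucet 2002).

Suppose $K<\infty$. A *probe* is a function $\Phi$ from records to $\mathbb R^K$ with $\|\Phi(x)\|_1\le1$ for all $x$. Write $\nu\Phi=\sum_x\nu(x)\Phi(x)$. A random probability measure $\nu$ has *error $\eta$ for $\pi$* if

$$\mathbb E\|\nu\Phi-\pi\Phi\|_1\le\eta\quad\text{for every probe }\Phi.$$

The bound extends to random probes independent of $\nu$. If $k(B)\le K$, the indicator vector of $x_B$ is a probe, so the marginals on $B$ are within $\eta$ in expected $\ell_1$ distance.

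**Lemma 3** Let $\nu,\nu'$ be independent, with errors $\eta,\eta'$ for $\pi,\pi'$.

(i) *Resampling.* The empirical law of $n$ independent draws from $\nu$ has error $\eta+\sqrt{K/n}$ for $\pi$.

(ii) *Reweighting.* Let $\pi\le L\mu$. Let $g$ be a fixed function and $\hat g$ a random function independent of $\nu$, both with values in $[1/L,L]$, and let $\mathbb E\,\mu|\hat g-g|\le\eta''$. Then the probability measure proportional to $\hat g\nu$ has error $2L^2(\eta+\eta'')$ for the one proportional to $g\pi$.

(iii) *Matching.* Let $B\subseteq A\subseteq N$, $k(B)\le K$, and $\pi(x_B)\le L\pi'(x_B)$ for all $x_B$. Draw $x$ from $\nu$. Draw $y$ from $\nu'$ conditioned on $y_B=x_B$, and output $(x_A,y_{N\setminus A})$. If no such $y$ exists, output $x$. The law of the output has error $\eta+2L\eta'$ for

$$\pi^*(x)=\pi(x_A)\,\pi'(x_{N\setminus A}\mid x_B).$$

*Proof:* (i) Given $\nu$, the expected added error is at most $\sum_{i\le K}\sqrt{\nu\Phi_i^2/n}$. By Cauchy–Schwarz this is at most $\sqrt{K/n}$.

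(ii) The function $\hat g\Phi/L$ is a probe independent of $\nu$. Hence $\mathbb E\|\nu(\hat g\Phi)-\pi(g\Phi)\|_1\le L(\eta+\eta'')$. The same bound holds for the normalizing constants $\nu\hat g$ and $\pi g$. Now use $\pi g\ge1/L$ and the inequality

$$\Big\|\frac{v}{a}-\frac{v'}{a'}\Big\|_1\le\frac{\|v-v'\|_1+|a-a'|}{a'}\qquad\text{for }\|v\|_1\le a. \tag{3}$$

(iii) Given $\nu'$, the expected value of $\Phi$ at the output is a probe in $x$. So replacing $\nu$ by $\pi$ costs at most $\eta$. Put

$$\Psi(y)=\mathbb E_{x\sim\pi}[\Phi(x_A,y_{N\setminus A})\mid x_B=y_B],\qquad \rho(y_B)=\pi(y_B)/\pi'(y_B)\le L.$$

The mean of $\Phi$ at the output is now $\sum_{y_B}\rho(y_B)\pi'(y_B)\,\nu'(\Psi\mid y_B)$. For a value $y_B$ missed by $\nu'$, the last factor stands for some vector of norm at most 1. Replacing $\pi'(y_B)$ by $\nu'(y_B)$ costs at most $L\eta'$ in expectation and leaves $\nu'(\rho\Psi)$. This is within $L\eta'$ of $\pi'(\rho\Psi)=\pi^*\Phi$ in expectation. □

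We call matching with $B=\emptyset$ *splicing*. It takes the coordinates in $A$ from one record and the others from an independent record.

## Identify Algorithm With Cuts

**Algorithm Plan($K'$)**

INPUT: $G,T,S$, the numbers $k_V$, and a budget $K'\ge1$.

OUTPUT: a sequence of splits and ancestral sets, or FAIL.

1. Starting from $D$, apply splits of cost at most $K'$ recursively until none remains. Call the resulting sets *pieces*.
2. For each piece $C$, set $H=N$ and repeat:

   i) Replace $H$ by the ancestors of $C$ within $H$.

   ii) If $H=C$, go to the next piece.

   iii) If $H$ has a split of cost at most $K'$, replace $H$ by the side that contains $C$. Otherwise output FAIL.

In iii), $C$ lies on one side because $\mathrm{cut}(C)>K'$.

**Lemma 4** Plan($K'$) fails if and only if $K'<K$. The number $K$ is computable in polynomial time, and it is finite exactly when the effect is identifiable.

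*Proof:* Suppose Plan fails at $(C,H)$. Both cuts exceed $K'$, and every node of $H$ is an ancestor of $C$ within $H$. If $H$ missed $T$, it would lie in $D$. Step 1 would never have divided it, so $H=C$, a contradiction. Thus $(C,H)$ is an obstruction and $K>K'$.

Conversely, let both cuts of an obstruction $(C_0,H_0)$ exceed $K'$. Then $C_0$ lies in a single piece $C$. When $C$ is processed, neither i) nor iii) removes a node of $H_0$. Since $H_0$ meets $T$, the set $H$ never becomes $C$, and Plan fails.

To find a cheapest split of $H$, form a hypergraph on $H$. Each $Z\in N$ gives a hyperedge $\{V\in H:Z\in F(V)\}$ of weight $\log k_Z$, and bidirected edges have infinite weight. Its minimum cut can be found with polynomially many additions and comparisons (Queyranne 1998). These can be done exactly by multiplying and comparing integers. Binary search over $K'\le k(N)$ then finds $K$.

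With $K'=k(N)$ every split is allowed. Plan then has the success condition of the Identify algorithm, which is sound and complete (Huang & Valtorta 2006, Theorem 2). □

Consider three rules for deriving sets from $N$. In Rules 2 and 3, $(H_1,H_2)$ must be a split of $H_1\cup H_2$ of cost at most $K$.

- **Rule 1.** From $H$ derive any set ancestral in $H$.
- **Rule 2.** From $H_1\cup H_2$ and $H_2$ derive $H_1$.
- **Rule 3.** From $H_1$ and $H_2$ derive $H_1\cup H_2$.

**Lemma 5** If $K<\infty$, a run of Plan($K$) yields a derivation of $D$ whose length is bounded in terms of $|N|$.

*Proof:* Suppose $H$ is derived and has a split $(H_1,H_2)$ of cost at most $K$. Rule 1 derives each prefix $H^{(j)}$ of $H$ in a topological order. We derive the nonempty sets among $H_1\cap H^{(j)}$ and $H_2\cap H^{(j)}$ by induction on $j$. Only one of the two changes at each step. If the other is empty, the changed set is $H^{(j)}$. Otherwise Rule 2 derives it. So both sides of the split are derived.

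Step 2 of Plan therefore derives every piece. Reversing step 1 with Rule 3 derives $D$. □

## Estimation Algorithm For $P_t(s)$

We carry out the derivation on lists of $n$ records. Every call below makes its own recursive calls and reads fresh data, so the inputs of each operation are independent. After each operation we draw $n$ records from the resulting measure.

**Algorithm Sample($H$)**

INPUT: the empty set, or a set $H$ in the derivation of Lemma 5.

OUTPUT: a list of $n$ records that represents $\pi_H$.

1. For $H=N$, read $n$ records.
2. For $H=\emptyset$, call Sample($N$) once for each variable. Splice the lists, taking a different coordinate from each.
3. If $H$ comes from $H'$ by Rule 1, take Sample($H'$) and splice in the coordinates $H'\setminus H$ from Sample($\emptyset$).
4. If $H$ comes from a split $(H_1,H_2)$ with interface $B$, let $\nu_2,\nu_0$ be the empirical laws of Sample($H_2$) and Sample($\emptyset$). Let $\hat w(x_B)$ be $\nu_2(x_B)/\nu_0(x_B)$ clipped to $[1/L,L]$, or 1 if the denominator is zero. Then:

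   i) For Rule 2, reweight Sample($H_1\cup H_2$) by $1/\hat w$. Splice in the coordinates outside $F(H_1)$ from a new Sample($\emptyset$).

   ii) For Rule 3, reweight Sample($H_1$) by $\hat w$. Match it on $B$, with $A=F(H_1)$, to a new Sample($H_2$).

**Algorithm Estimating $P_t(s)$**

INPUT: a query with $K<\infty$, and an integer $n\ge K$.

OUTPUT: the frequency $\hat\theta$ of $x_S=s$ among the records of Sample($D$) with $x_T=t$, or 0 if there are none.

**Theorem 1** Let $K<\infty$ and $n\ge K$. The estimator uses $O(n)$ records and $O(n)$ arithmetic, memory and random-number operations. On every regular model,

$$\mathbb E|\hat\theta-P_t(s)|=O\big(\sqrt{K/n}\big).$$

*Proof:* The recursion tree has size bounded in terms of $|N|$. Each operation takes $O(n)$ steps, using an array indexed by $x_B$ and the alias method for weighted sampling.

Put $\eta=\sqrt{K/n}$. We show by induction that Sample($H$) has error $O(\eta)$ for $\pi_H$. Step 1 follows from Lemma 3(i), which also covers every later resampling. Steps 2 and 3 follow from Lemma 3(iii) and Lemma 1.

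For step 4, put $q_i=\pi_{H_i}/\mu$. By Lemma 1, $q_i$ depends only on $x_{F(H_i)}$, and $\pi_{H_1\cup H_2}=q_1q_2\mu$. Define

$$w(x_B)=\frac{\pi_{H_2}(x_B)}{\mu(x_B)}=\mathbb E_\mu[q_2\mid x_B]=\mathbb E_\mu[q_2\mid x_{F(H_1)}].$$

The last equality holds because $\mu$ is a product measure and $F(H_1)\cap F(H_2)=B$. By (1), $w\in[1/L,L]$. At every value of $x_B$,

$$\mu|\hat w-w|\le|\nu_2-w\nu_0|+L|\nu_0-\mu|\le|\nu_2-\pi_{H_2}|+2L|\nu_0-\mu|.$$

Summing over $x_B$ and using $k(B)\le K$ gives $\mathbb E\,\mu|\hat w-w|=O(\eta)$. The same bound holds for the reciprocals. So Lemma 3(ii) applies in both cases.

In case i), the target after reweighting is $q_1q_2\mu/w$. Its marginal on $F(H_1)$ is that of $q_1\mu$. After splicing, the target is $q_1\mu=\pi_{H_1}$.

In case ii), the target after reweighting is $q_1w\mu$. Its marginal on $B$ is at most $Lw\mu=L\pi_{H_2}$, so Lemma 3(iii) applies. Under $\pi_{H_2}$ and given $x_B$, the coordinates outside $F(H_1)$ have density $q_2/w$ with respect to $\mu$. The target after matching is therefore $q_1q_2\mu=\pi_{H_1\cup H_2}$.

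This completes the induction. The error bound follows from (2) and (3), with the indicators of $\{x_S=s,x_T=t\}$ and $\{x_T=t\}$ as probes. □

## Lower Bounds For $P_t(s)$

Assume $1<K<\infty$, and fix an obstruction $(C,H)$ that attains $K$. We build two families of models, one on $C$ and one on $H$. Their effects differ, while their observational laws share a common public part and differ only in terms hidden by secrets. The use of parities follows Shpitser and Pearl (2006). By Lemma 2 we may work on the projection.

**States.** Map the states of each $V$ onto pairs $(b_V,z_V)$, with a *bit* $b_V\in\{\pm1\}$ and a *pad* $z_V\in\mathcal Z_V$. Any nonempty $\mathcal Z_V$ with $2|\mathcal Z_V|\le k_V$ can be used. On $S\cup T$ the pad is constant, and only the queried state has bit $+1$.

A node first draws its pad uniformly. It then draws its bit with probability $f_V/2$, where $f_V$ is defined below. Finally it draws a uniform state with that bit and pad. Children read only bits and pads.

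**Baseline.** Each $W\in D\setminus S$ selects one child in $D$. For $V\in D$, let $g_V$ be $b_V$ times the bits of the nodes that selected $V$. Put $p_V=1+g_V/2$ for $V\in D$, and $p_V=1$ otherwise. For uniform bits, the $g_V$ are independent uniform signs. Each $b_V$ with $V\in D$ is a product of some of them, and $\prod_{V\in D}g_V=\prod_{V\in S}b_V$.

Define

$$\kappa_C=\prod_{V\in C}g_V,\qquad \kappa_H=\kappa_C\prod_{V\in H\setminus C}p_V.$$

Let $A$ be $C$ or $H$. Expanding gives $\kappa_A=\sum_{j\in J}c_j\prod_{W\in R_j}b_W$, with $|J|\le2^{|N|}$, $|c_j|\le1$ and $R_j\subseteq F(A)$. Each $R_j$ contains all sinks of $A$. Indeed, such a sink lies in $C$, and its bit occurs only in its own factor $g_V$.

Hence every node in the symmetric difference of $R_j$ and $A$ has a child in $A$. Start from the factors $b_V$, $V\in A$, and multiply the bit of each such node into the factor of one such child. This writes the $j$th monomial as a product over $V\in A$ of $b_V$ times bits of parents of $V$.

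Fix a power of two $\alpha\le2^{-|N|-2}$, sufficiently small in terms of $|N|$, and put $\beta=\alpha^{|N|}$. Rescaling one factor for each $j$ gives functions $\chi_{V,j}$ of $b_{F(V)}$, odd in $b_V$ and bounded by 1, with

$$\alpha^{|A|}\sum_{j\in J}\prod_{V\in A}\chi_{V,j}=\beta\kappa_A. \tag{4}$$

**Secrets.** For each $j\in J$ and each pair $e=\{V,W\}\subseteq A$ we define a sign $\xi_{e,j}$ available to both nodes. If $V\leftrightarrow W$, it is a fresh uniform hidden sign. Otherwise

$$\xi_{e,j}=\prod_{Z\in(F(V)\cap F(W))\setminus(S\cup T)}\sigma_{e,j,Z}(z_Z),$$

where the $\sigma_{e,j,Z}:\mathcal Z_Z\to\{\pm1\}$ are fixed tables. The model $M_{A,\sigma}$ has

$$f_V=p_V+\alpha\sum_{j\in J}\chi_{V,j}\prod_{e\ni V}\xi_{e,j}\quad(V\in A),\qquad f_V=p_V\quad(V\notin A).$$

Each $f_V$ averages to 1 over $b_V$ and lies in $[1/4,7/4]$, so the model is regular. Put $\varepsilon_0=\beta4^{-|N|}/5$.

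**Lemma 6** For $A\in\{C,H\}$ and every $\sigma$, the following hold.

(i) The density of $(b,z)$ under $M_{A,\sigma}$, relative to the uniform law, is

$$\bar p(b)+\sum_m\gamma_m(b)\prod_{Z\in B_m}s_{m,Z}(z_Z). \tag{5}$$

Here $\bar p$ depends on neither $A$ nor $\sigma$. Both $\bar p$ and (5) are at least $4^{-|N|}$. The number of terms is bounded in terms of $|N|$. Each $\gamma_m$ has mean zero and is bounded by $2^{|N|}\alpha$. Each $B_m$ avoids $S\cup T$ and has $k(B_m)\ge K/L$. Each $s_{m,Z}$ is the product of a nonempty set of the tables $\sigma_{e,j,Z}$. Only the values of these tables depend on $\sigma$.

(ii) There are constants $\theta_C\ge\theta_H+5\varepsilon_0$ such that, in $M_{A,\sigma}$,

$$P_t(s)=\theta_A+O\Big(\sum_m\prod_{Z\in B_m}|\mathbb E_{z}\,s_{m,Z}|\Big).$$

*Proof:* Expand $\prod_Vf_V$. A term is given by a map $m:A\to J\cup\{0\}$, where $0$ selects $p_V$. The sign $\xi_{e,j}$ survives in this term exactly when $e$ has one endpoint in the class $m^{-1}(j)$. Averaging over the hidden signs removes each term in which a bidirected edge leaves such a class.

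By (4), the constant maps contribute

$$\bar p=\prod_{V\in N}p_V+\beta\kappa_A\prod_{V\notin A}p_V=\prod_{V\in N}p_V+\beta\kappa_C\prod_{V\notin C}p_V.$$

This is the same for both choices of $A$. The lower bounds follow from $p_V\ge1/2$, $\beta\le2^{-|N|-1}$ and $f_V\ge1/4$.

Every other surviving $m$ has a class $m^{-1}(j)$, $j\in J$, that is one side of a split of $A$. That split costs at least $K$. Each variable $Z\notin S\cup T$ in its interface contributes at least one table to the term. Let $B_m$ be the set of all variables that contribute a table. Then $k(B_m)\ge K/L$.

The remaining factor $\gamma_m$ is a product of functions $p_V$ and at least one function $\alpha\chi_{V,j}$, which gives its bound. Summing out the bits in reverse topological order shows that it has mean zero. This proves (i).

Under $do(t)$, the factors of $T$ are deleted, so only maps with $m=0$ on $A\cap T$ occur. The nonconstant ones give the error term in (ii), because the pads remain uniform and independent. Since $H$ meets $T$, only $m\equiv0$ contributes to $\theta_H$. Since $C$ misses $T$, all constant maps contribute to $\theta_C$. So, for uniform bits,

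$$\theta_C-\theta_H=\beta\,\mathbb E\Big[\prod_{V\in S}\frac{1+b_V}2\ \prod_{V\in C}g_V\prod_{V\in D\setminus C}\Big(1+\frac{g_V}2\Big)\Big].$$

The integrand is a polynomial in the independent signs $g_V$ with nonnegative coefficients. Select every $b_V$ from the first product and every $g_V/2$ from the last. This gives the constant term $2^{-|S|-|D\setminus C|}\ge4^{-|N|}$, which proves (ii). □

Let $\bar P$ be the law of a record whose bits and pads have density $\bar p$. Call an estimator *accurate* if, on every regular model, its error is at most $\varepsilon_0$ with probability at least $2/3$.

A *statistical query estimator at sample size $n$* adaptively submits real functions $\phi$ of a record. It receives $\mathbb E_P\phi$ with an adversarial error of at most $\sqrt{\mathrm{Var}_P\,\phi/n}$. This oracle is at least as precise as the VSTAT($n$) oracle of Feldman et al. (2017). The next proof adapts the method of Feldman, Perkins and Vempala (2018).

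**Theorem 2** There are constants $c>0$ and $K_0$ such that, whenever $K_0\le K<\infty$, every accurate statistical query estimator at sample size $n$ makes at least $c\exp(c(K/n)^c)$ queries.

*Proof:* Take $|\mathcal Z_V|=\lfloor k_V/2\rfloor$ outside $S\cup T$, and choose all table entries independently and uniformly. Then $\prod_{Z\in B_m}|\mathcal Z_Z|\ge cK$. By Lemma 6(ii) and Chebyshev's inequality, the effect is within $\varepsilon_0$ of $\theta_A$ with probability $1-O(1/K)$.

Fix a query $\phi$. Replacing it by its conditional mean given $(b,z)$ preserves its expectations and does not increase its variances. Center it under the uniform law on $(b,z)$, and let $v$ be its variance under that law. By Lemma 6(i), its variance under $M_{A,\sigma}$ is at least $4^{-|N|}v$.

Let $\Delta(\sigma)$ be its mean under $M_{A,\sigma}$ minus its mean under $\bar P$. By (5),

$$\Delta=\sum_m\mathbb E_z\Big[\phi_m(z_{B_m})\prod_{Z\in B_m}s_{m,Z}(z_Z)\Big],\qquad\phi_m=\mathbb E[\phi\gamma_m\mid z_{B_m}].$$

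For fixed $m$, distinct values of $z_{B_m}$ give orthonormal monomials in the table entries. So the $m$th summand has second moment $\mathbb E\phi_m^2/\prod_{Z\in B_m}|\mathcal Z_Z|=O(v/K)$. Thus $\Delta$ is a polynomial of degree $O(1)$ in independent signs, with $\|\Delta\|_2=O(\sqrt{v/K})$.

A polynomial of degree at most $d$ in independent signs exceeds $\tau\|\Delta\|_2$ in absolute value with probability at most $\exp(-\frac d{2e}\tau^{2/d})$, for $\tau\ge(2e)^{d/2}$ (O'Donnell 2014, Theorem 9.23). Hence $\mathbb E_{\bar P}\phi$ is a valid answer except with probability $O(\exp(-c(K/n)^c))$.

Run the estimator with the answers given by $\bar P$. For one $A\in\{C,H\}$, its output is more than $2\varepsilon_0$ from $\theta_A$ with probability at least $1/2$. Its queries in this run are independent of $\sigma$. If there are $q$ of them, the run is valid for $M_{A,\sigma}$ and fails with probability at least

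$$\tfrac12-O(1/K)-O\big(q\exp(-c(K/n)^c)\big).$$

Accuracy forces this to be at most $1/3$, which gives the bound on $q$. □

For unrestricted algorithms we need a complexity assumption. Let $\mathbb F$ be a finite field of characteristic 2, and let $\zeta\in\mathbb F^h$ be uniform. An *$r$-sparse sample* consists of $r$ independent uniform pairs $(i_\ell,a_\ell)\in\{1,\dots,h\}\times\mathbb F^*$ and a label. With probability $1/2$ the label is $\sum_\ell a_\ell\zeta_{i_\ell}$, and otherwise it is uniform.

**Sparse LPN hypothesis** For every fixed $\mathbb F$ and even $r\ge4$, polynomial-size circuits have vanishing advantage, as $h\to\infty$, in distinguishing $h^{(r-1)/2}$ such samples from samples with uniform labels.

Assumptions of this kind go back to Feige (2002) and Alekhnovich (2003); see Dao et al. (2023) for larger fields. Known polynomial-time attacks need about $h^{r/2}$ samples.

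**Theorem 3** Assume the sparse LPN hypothesis. Fix $G,T,S,\Lambda$ and $\delta>0$. Let the state spaces vary so that $K$ is finite, $K\to\infty$, and all $k_V$ are polynomially bounded in $K$. Then no accurate estimator runs in time polynomial in $K$ and reads at most $K^{1/2-\delta}$ records. In particular, none runs in time $K^{1/2-\delta}$.

*Proof:* Choose $\mathbb F$, depending only on $|N|$, large enough to give the pairs $(e,j)$ elements $\lambda_{e,j}$ that are linearly independent over $\mathbb F_2$. Let $\psi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Fix a large even $r$; constants in this proof may depend on it.

Put $\bar h=(|\mathbb F|-1)h$, and take the largest $h$ with $2^{|N|}L\,\bar h^{\,r+2|N|}\le K$. Then $K=\Theta(h^{r+2|N|})$. If $r$ is large enough in terms of $\delta$, the estimator eventually reads $n\le h^{r/2-1}$ records.

*The models.* For $Z\notin S\cup T$, let $\ell_Z$ be the largest even integer at most $r$ with $2\bar h^{\ell_Z}\le k_Z$. The pad of $Z$ consists of $\ell_Z$ *digits* $(i_\ell,c_\ell)\in\{1,\dots,h\}\times\mathbb F^*$. Set

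$$\sigma_{e,j,Z}(z_Z)=\psi\Big(\lambda_{e,j}\sum_\ell c_\ell\zeta_{i_\ell}\Big).$$

Each $s_{m,Z}$ has the same form, with a coefficient $\lambda_{m,Z}$ that is nonzero by linear independence.

The term $m$ involves $r_m=\sum_{Z\in B_m}\ell_Z$ digits. This number is even and at most $r|N|$. It is also at least $r$. Indeed, either some $\ell_Z$ equals $r$, or $k_Z<2\bar h^{\ell_Z+2}$ throughout $B_m$. In the second case $K/L\le k(B_m)\le2^{|N|}\bar h^{\,r_m+2|N|}$, and the choice of $h$ gives $r_m\ge r$.

The mean of $\psi(\lambda c\,\zeta_i)$ over one digit is an average of $h$ independent, bounded, mean-zero functions of $\zeta$. By Lemma 6(ii), the effect therefore tends to $\theta_A$ in probability.

*Changing the sparsity.* We produce $n$ samples of sparsity $r_m$ for each $m$, cancelling common entries as in Blum, Kalai and Wasserman (2003). Write $r_m=u_mr-2j$ with $0\le j<r/2$. Then $u_m\le|N|$, and $u_m\ge2$ if $j>0$.

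Among $2n+\bar h^j$ samples, there are $n$ disjoint pairs that agree in their first $j$ entries. Adding the equations in such a pair cancels those entries. The selection looks at no other entries, so the rest remain independent and uniform. Add $u_m-2$ further samples to each pair. If $j=0$, simply add $u_m$ samples.

The result has $r_m$ uniform entries and a label $y$ with

$$\mathbb E[\psi(y)\mid\text{entries},\zeta]=2^{-u_m}\psi\Big(\sum_\ell a_\ell\zeta_{i_\ell}\Big).$$

If the original labels are uniform, this expectation is 0. In total we use $O(h^{r/2-1})\le h^{(r-1)/2}$ samples.

*Simulating a record.* Let $m_0$ be the number of terms in the sum in (5). If $m_0=0$, draw from $\bar P$. Otherwise choose a term $m$ uniformly and take an unused sample of sparsity $r_m$. Fill the digits of $B_m$ with its entries, setting $c_\ell=a_\ell/\lambda_{m,Z}$, and fill all other digits uniformly. Draw the bits from the density

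$$\bar p(b)+m_0\,2^{u_m}\gamma_m(b)\,\psi(y).$$

By Lemma 6(i), this is a density when $\alpha$ is small enough in terms of $|N|$ alone. Then draw states with these bits and pads. Averaging over $m$ and $y$ gives exactly (5) for sparse samples, and exactly $\bar P$ for uniform labels. Given $\zeta$, the simulated records are independent.

*The distinguisher.* For one $A\in\{C,H\}$, the estimator's output on records from $\bar P$ lies within $2\varepsilon_0$ of $\theta_A$ with probability at most $1/2$. Simulate records for this $A$, and accept when the output lies in that interval. On sparse samples, accuracy gives acceptance probability at least $2/3-o(1)$. This polynomial-size test has advantage $1/6-o(1)$, contradicting the hypothesis. □

## Examples

In each example, the variables said to be large have $k$ states and the others are binary.

**An effect cheaper than every adjustment.** Let $X\to Y$, and let $X\leftarrow Z_i\to W_i\to Y$ for $i=1,\dots,d$, with $Z_i,W_i$ large. Every adjustment set for the effect of $X$ on $Y$ has at least $k^d$ strata. But any $Z_i$ or $W_i$ splits off from a set at cost at most $k^2$, and $\{X,Y\}$ splits at cost 2. So $K\le k^2$, and Theorem 1 needs only $O(k^2/\varepsilon^2)$ records and operations.

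**A gap between information and computation.** Let $G_d$ have large roots $Z_1,\dots,Z_d$ and edges

$$Z_i\to V_i\to X\to Y,\qquad Z_i\to W_i\to Y.$$

Add one hidden parent of $X,V_1,\dots,V_d$, and another of $Y,W_1,\dots,W_d$. The effect of $X$ on $Y$ is given by adjustment for $Z=(Z_1,\dots,Z_d)$.

**Proposition 1** In $G_d$, $K=2k^d$. Nevertheless, some estimator has error $\varepsilon$ with probability $2/3$ on every regular model using $O(k\varepsilon^{-5})$ records.

*Proof:* Let $C=\{Y,W_1,\dots,W_d\}$ and $H=C\cup\{X,V_1,\dots,V_d\}$. Then $C$ has no split, and the only split of $H$ has interface $\{X,Z_1,\dots,Z_d\}$. So $K\ge2k^d$. Plan($2k^d$) succeeds, which gives equality.

The observed law is $\prod_i\mu_i(z_i)\cdot P(v,x\mid z)\cdot P(w,y\mid z,x)$. Each of the last two factors is a mixture, over one hidden variable, of laws on $2^{d+1}$ points. Replace each mixture by an average over $O(\eta^{-2})$ random hidden states. For every $z$ and $x$ the expected $\ell_1$ error is at most $\eta$, so some choice has total error $O(\eta)$.

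Each chosen hidden state requires $O(k)$ table entries. Rounding these entries and the $\mu_i$ gives an $O(\eta)$-cover of all observed laws, with logarithmic size $O(k\eta^{-3})$. A class with an $\eta$-cover of size $M$ can be learned to $\ell_1$ error $O(\eta)$ from $O(\eta^{-2}\log M)$ records (Yatracos 1985).

Report the effect of a regular model whose law is within $O(\eta)$ of the learned one. For regular laws $P,P'$, the adjustment formulas differ by at most $(1+2\Lambda)\|P-P'\|_1$, since $P(t\mid z)\ge1/\Lambda$. Take $\eta=c\varepsilon$. □

So $O(k)$ records determine this effect to any fixed accuracy. By Theorem 2, polynomially many statistical queries need sample size $k^{d-o(1)}$. Under the hypothesis of Theorem 3, polynomial-time estimators need $k^{d/2-o(1)}$ records.

**Both exponents occur.** For a single large confounder, $K=2k$. The minimax bound of Zeng et al. (2024) shows that order $K/\log K$ records are needed for a small constant error. Their models become regular when the outcome is flipped with probability $1/4$. So the exponent in Theorem 1 cannot be lowered in general. The exponent in Theorem 3 cannot be raised either.

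**Proposition 2** Let $Z_1,Z_2$ be large roots, each a parent of $Y_1$ and $Y_2$. Let $X_i\to Y_i$, $X_1\leftrightarrow Y_2$ and $X_2\leftrightarrow Y_1$. For $T=\{X_1,X_2\}$ and $S=\{Y_1,Y_2\}$ we have $K\ge k^2$. Yet $O(k/\varepsilon^2)$ records and operations give expected error $\varepsilon$ on regular models.

*Proof:* The obstruction $(S,S\cup T)$ gives $K\ge k^2$. Let $z=(z_1,z_2)$ and $a_i(z)=P(t_i,s_i\mid z)$. Then $P_t(s)=I/(P(t_1)P(t_2))$, where $I=\sum_z\mu(z)a_1(z)a_2(z)$. The denominator is bounded below and is estimated by frequencies. To estimate $I$, use three batches of $n\ge k$ records.

Let $n_i(z_i)$ be the counts in the first batch. Put $\omega_i=(n+1)/(n_i+1)$, $\rho_i=\mu_i\omega_i$, $\omega=\omega_1\omega_2$ and $\rho=\rho_1\rho_2$. For a binomial count,

$$\mathbb E\frac{1}{(n_i+1)\cdots(n_i+j)}\le\frac1{((n+1)\mu_i)^{j}},\qquad \mathbb E\rho_i=1-(1-\mu_i)^{n+1}.$$

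The first bound gives $\mathbb E\rho_i^2\le\min\{2,\,1+3/(n\mu_i)\}$. With the second, $\mathbb E(\rho_i-1)^2\le5/(n\mu_i)$. Since $\rho_1$ and $\rho_2$ are independent, $\mathbb E\sum_z\mu|\rho-1|=O(\sqrt{k/n})$.

Consider pairs of records with equal $z$, one from the second batch showing $(t_1,s_1)$ and one from the third showing $(t_2,s_2)$. Let $\hat I$ be the sum of $\omega(z)/n^2$ over these pairs. Radix sorting computes it in $O(n)$ steps. Given the first batch, its mean is $\sum_z\mu\rho a_1a_2$, and its variance is at most

$$\frac2n\sum_z\mu\rho^2+\frac1{n^2}\sum_z\rho^2.$$

This has expectation at most $8/n+4k^2/n^2$. Hence $\mathbb E|\hat I-I|=O(\sqrt{k/n})$. □

## Conclusion

We have attached to every causal query a cut number $K$, computable in polynomial time and finite exactly when the effect is identifiable. For regular models on a fixed graph, the effect can be estimated to constant accuracy in time $O(K)$. Under the sparse LPN hypothesis it cannot be estimated in time $K^{1/2-\delta}$. The statistical query bound needs no hypothesis. Together with Proposition 1, these results show that an effect can be identifiable, and determined by few records, while remaining out of reach of efficient estimators at that sample size.

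Several questions remain. We have not determined the exact running-time exponent of each graph, and the examples show that it is not a function of $K$ alone. Our estimator matches records to one another, so it is not a statistical query algorithm, and we do not claim that Theorem 2 is tight for every graph. Our constants grow quickly with the number of observed variables. Finally, regularity excludes variables that nearly copy their parents, and the right parameter for such models is open.
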